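# Rigid Riesz Representers: Two Treatment Arms, Unavoidable Mis-specification, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge Riesz representers (KRRR) estimate the balancing weight for a treatment effect with one function per treatment arm. Existing theory handles these two functions as it would a regression, by assuming that they lie in or near a reproducing kernel Hilbert space (RKHS). Yet they are $1/\pi$ and $1/(1-\pi)$ for a single propensity score $\pi$. I ask which propensity scores allow both to be fit.

For several standard kernels, very few do. With the Gaussian kernel and continuous covariates, the Riesz representer is never in the RKHS, and any source condition forces a polynomial logit. With interactions of order $r$, correct specification forces a decision tree of bounded depth. The main result is quantitative and free of the dimension $p$. For finite dictionaries and nearly independent covariates, approximation error $\varepsilon$ places $\pi$ within $O(\varepsilon^{1/(2r)})$ of a function of boundedly many covariates, and the exponent is sharp. In a categorical design with $p\ge n$, the minimax generalization error is therefore $\min\{1,\log(p)/n+\varepsilon^{1/r}\}$. KRRR with any Hamming kernel needs on the order of $p^r$ observations, even when $\varepsilon=0$.

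## 1 Introduction

Kernel balancing weights reweight treated and untreated units so that each group resembles the whole population in feature space. Singh (2021) views these weights as evaluations of a function, the kernel ridge Riesz representer. He proves that it generalizes at the rate of kernel ridge regression, under the smoothness and spectral conditions used for regression. Inference on treatment effects follows when the RKHS approximates the true Riesz representer well enough.

For regression, such conditions describe a large model, because every element of the RKHS is the regression function of some distribution. The analogous statement fails for treatment effects. The two arms of the Riesz representer determine each other through a nonlinear equation, whereas the RKHS is a linear space. Which propensity scores have a Riesz representer in the RKHS, or close to it?

The main contribution is a sharp answer for features with interactions of order $r$. Let $\varepsilon_r$ be the approximation error of the Riesz representer. Let $\delta_K$ be the distance from the propensity score to the nearest function of $K$ covariates. I prove that
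$$\delta_K\le C\,\varepsilon_r^{1/(2r)},$$
where neither $K$ nor $C$ depends on the number of covariates, and that no larger exponent is possible. Selection into treatment that is spread over many covariates always causes mis-specification.

A second contribution is to describe correct specification for two infinite dimensional families, the Gaussian kernel and the functional ANOVA kernels. In both cases an apparently nonparametric assumption is a narrow model for treatment assignment.

These results bear on optimality. Singh closes by asking whether the regression rate is optimal for Riesz representers in general. For treatment effects, at a given kernel and covariate distribution, it need not be. I also determine the minimax rate in a high dimensional design where KRRR is far from attaining it.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 treats correct specification. Section 5 states the main inequality and its statistical consequences. Section 6 proves the inequality.

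## 2 Related work

The closest antecedent is an observation of Chattopadhyay and Zubizarreta (2023, Section 4.2). They note that $1/\pi$ and $1/(1-\pi)$ cannot both be linear in the covariates unless $\pi$ is constant. Chen (2024) characterizes the designs under which a given linear regression has a causal interpretation. I allow interactions, infinite dimensional spaces, and approximate specification. Nonconstant solutions then exist, and the problem is to describe them uniformly in the dimension.

Work on linear balancing weights bounds estimation error given assumptions on the Riesz representer or the outcome regression (Hirshberg and Wager, 2021; Singh, 2021; Chernozhukov et al., 2022). Singh's lower bound comes from the special case of regression (Caponnetto and De Vito, 2007). My results do not contradict these theorems. They identify the treatment assignments to which the assumptions on the Riesz representer apply.

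The Gaussian RKHS is known to be small. It contains no nonzero constant (Steinwart et al., 2006), and polynomial approximation rates require infinite differentiability (Smale and Zhou, 2003). Its source classes are nevertheless infinite dimensional. Their collapse to a parametric model comes from having two arms.

Mathematically, the main result concerns the equation $fg=1$ for low degree functions. The case $f=g$ on the Boolean cube is classical. Exact solutions depend on boundedly many coordinates (Nisan and Szegedy, 1994), and approximate solutions are close to exact ones (Kindler and Safra, 2002). Dinur et al. (2017) extend this to any finite range. Propensity scores take a continuum of values, and the linear error bound of those theorems is false here. Boundedness alone gives a weaker conclusion, which needs exponentially small approximation error and lets the number of coordinates grow with the accuracy (Dinur et al., 2007).

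I borrow several techniques. Lemma 4 is a product inequality in the spirit of Beauzamy et al. (1990). It is also a quantitative relative of Pouzet (2008, Theorem 0.3), whose result would supply the key step of Theorem 2 for binary covariates. Building a tree by repeatedly lowering the degree is due to Nisan and Smolensky (see Buhrman and de Wolf, 2002). Rescaling variables by a convex program appears in Gurvits (2008), and conditioning on influential variables in Diakonikolas et al. (2010). Lemma 2 is a familiar dimension count for kernel methods (Kamath et al., 2020; Abbe et al., 2022).

## 3 Key assumptions and main results

### 3.1 Warm up: Additive weights

The data are $n$ i.i.d. copies of $W=(D,X)$, with treatment $D\in\{0,1\}$ and covariates $X=(X_1,\dots,X_p)$. Let $\pi(X)=\mathbb E(D\mid X)$. The Riesz representer of the average treatment effect is
$$\alpha_0(D,X)=\frac{D}{\pi(X)}-\frac{1-D}{1-\pi(X)}.$$
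Singh's procedure for heterogeneous effects localizes an estimate of this same function. In terms of the odds $u=(1-\pi)/\pi$ and $v=\pi/(1-\pi)$,
$$\alpha_0(1,\cdot)=1+u,\qquad \alpha_0(0,\cdot)=-(1+v),\qquad uv=1. \tag{1}$$

Suppose that both arms are additive in the covariates. Vary two covariates over two values each, so that $u$ takes the positive values $a$, $a+s$, $a+t$, $a+s+t$. Additivity of $v$ requires
$$0=\frac1a-\frac1{a+s}-\frac1{a+t}+\frac1{a+s+t}=\frac{st\,(2a+s+t)}{a(a+s)(a+t)(a+s+t)}.$$
Hence $st=0$, and treatment assignment depends on at most one covariate. The rest of the paper extends this calculation.

### 3.2 RKHS notation and key assumptions

As in Singh's implementation, the kernel is $k(w,w')=1_{d=d'}\,k_X(x,x')$. Its RKHS $H$ consists of one copy, per arm, of the RKHS $H_X$ of $k_X$. For $\lambda>0$, KRRR is
$$\tilde\alpha=\arg\min_{\alpha\in H}\ \mathbb E_n\big[\alpha(W)^2-2\{\alpha(1,X)-\alpha(0,X)\}\big]+\lambda\|\alpha\|_H^2 .$$

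Let $(\eta_j,\varphi_j)$ be the positive eigenvalues and the eigenfunctions of the integral operator of $k$. For $c>0$, let $H^c$ consist of the functions $h=\sum_j h_j\varphi_j$ with $\|h\|_{H^c}^2=\sum_j h_j^2\eta_j^{-c}<\infty$. Singh assumes that a best approximation $\alpha_H\in\arg\min_{\alpha\in H}\|\alpha-\alpha_0\|_2$ exists and lies in $H^c$, and that $\eta_j\lesssim j^{-b}$. For $b>1$ and $c\in(1,2]$, he obtains $\|\tilde\alpha-\alpha_H\|_2^2=O_p(n^{-bc/(bc+1)})$.

I maintain the following assumption throughout.

**Assumption 1 (Overlap).** $1/B\le\pi\le1-1/B$ for some $B\ge3$.

It implies that $u,v\in[1/B,B]$ and that, for every function $\alpha$,
$$B^{-1}\sum_d\|\alpha(d,\cdot)\|_2^2\le\|\alpha\|_2^2\le\sum_d\|\alpha(d,\cdot)\|_2^2. \tag{2}$$

The main result uses one more assumption.

**Assumption 2 (Dictionaries).**

(i) The law $P_X$ of $X$ satisfies $1/B\le dP_X/dQ\le B$ for a product probability measure $Q=Q_1\otimes\dots\otimes Q_p$.

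(ii) Each covariate has a finite dimensional space $U_j$ of features that contains the constants. There is $A\ge1$ such that $\|h\|_{L_4(Q_j)}\le A\|h\|_{L_2(Q_j)}<\infty$ for all $j$ and all $h$ in $U_j^{(2)}=\mathrm{span}\{h_1h_2:h_1,h_2\in U_j\}$.

Part (ii) covers dummies for categories whose probabilities are bounded below, and polynomials of bounded degree in Gaussian or uniform covariates. Let $V_r$ be the span of the products $\prod_{j\in S}h_j(x_j)$ with $h_j\in U_j$ and $|S|\le r$.

**Definition 1 (Two distances).** Let
$$\varepsilon_r(\pi)=\min\{\|\alpha-\alpha_0\|_2:\ \alpha(0,\cdot),\alpha(1,\cdot)\in V_r\},\qquad \delta_K(\pi)=\min_{|J|\le K}\|\pi-\mathbb E(\pi\mid X_J)\|_2 .$$

Every kernel with $H_X\subset V_r$ has $\|\alpha_H-\alpha_0\|_2\ge\varepsilon_r(\pi)$. With polynomial dictionaries, this includes the polynomial kernel of degree $r$.

**Example 1 (Categorical design).** $X$ is uniform on $\{1,\dots,q\}^p$ with $q\ge3$, and $U_j$ contains all functions of $x_j$. Assumption 2 holds with $A=q^{1/4}$. Call $k_X$ a Hamming kernel if it depends only on the number of coordinates in which its arguments differ. The Gaussian, Matérn, and polynomial kernels, applied to dummy variables, are Hamming kernels.

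### 3.3 Preview of main results

The table lists what each hypothesis on $\alpha_0$ implies about $\pi$.

| Features | Hypothesis | Conclusion |
|---|---|---|
| Gaussian kernel | $\alpha_H$ exists | Impossible (Theorem 1) |
| Gaussian kernel | $\alpha_0\in H^c$, $c<1$ | Logit of degree at most $2/c$ (Theorem 1) |
| Any kernel of order $r$ | No approximation error | Tree of bounded depth (Theorem 2) |
| $V_r$ | Approximation error $\varepsilon$ | $\delta_K\le C\varepsilon^{1/(2r)}$ (Theorem 3) |

Theorem 4 converts the last row into a minimax rate. Constants denoted by $C$ may change from line to line.

## 4 Correctly specified Riesz representers

This section does not use Assumption 2. Its proofs are in Appendix A.

### 4.1 Gaussian kernel

**Theorem 1 (Source conditions are logit models).** Let $k_X$ be a Gaussian kernel on $\mathbb R^p$ with any length scales. Suppose that $P_X$ is at least a positive multiple of Lebesgue measure on some cube.

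(i) For every $\pi$, we have $\alpha_0\notin H$, and $\alpha_H$ does not exist.

(ii) If $\alpha_0\in H^c$ with $c\in(0,1)$, then $\log\{\pi/(1-\pi)\}$ is almost surely a polynomial of degree at most $2/c$.

(iii) Conversely, let $X$ be bounded and $c\in(0,1)$. If $\log\{\pi/(1-\pi)\}$ is a polynomial of degree less than $2/c$, then $\alpha_0\in H^c$.

For bounded covariates, the supremum of the admissible $c$ is therefore $2/\max(2,s)$ for a logit of degree $s$. No other propensity score satisfies any source condition. The Gaussian kernel is the one in Singh's experiments. Theorem 1 does not say that KRRR is inconsistent with this kernel. It says that rates derived from a source condition cover only a parametric family.

### 4.2 Kernels of finite order

A kernel has order $r$ if it is a sum of bounded measurable kernels, each involving at most $r$ covariates. Additive kernels have order one. Smoothing spline ANOVA kernels with pairwise interactions have order two.

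A decision tree of depth $\Delta$ reads the values of at most $\Delta$ covariates. The next covariate to read, and the final output, are measurable functions of the values read so far.

**Theorem 2 (Finite order kernels give trees).** For each $r\ge1$ there is $\Delta(r)<\infty$ with the following property. Suppose that $P_X$ has the same null sets as a product probability measure, and that $k_X$ has order $r$. If $\alpha_0$ lies in the $L_2$ closure of $H$, then $\pi$ is almost surely a decision tree of depth $\Delta(r)$. Conversely, if $\pi$ is a decision tree of depth $r$, then both arms of $\alpha_0$ are sums of functions of at most $r$ covariates.

The covariates may be strongly dependent, and the depth does not grow with $p$. Trees are needed because a continuous $X_1$ can select which other covariate matters. Such a score has depth two but may involve every covariate.

## 5 Unavoidable mis-specification

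Theorem 3 is proved in Section 6. The remaining proofs for this section are in Appendix B.

### 5.1 Main result

**Theorem 3 (Rigidity).** Let Assumptions 1 and 2 hold, and let $r\ge1$. There are constants $K=K(r,A)$ and $C=C(r,A,B)$ such that
$$\delta_K(\pi)\le C\,\varepsilon_r(\pi)^{1/(2r)} .$$

A Taylor expansion of $1/u$ suggests the exponent $1/(r+1)$. The true exponent is smaller when $r\ge2$, because two polynomials of degree $r$ can be reciprocal up to order $2r$. In Example 1, fix a function $\xi$ on $\{1,\dots,q\}$ with mean zero and variance one.

**Lemma 1 (Extremal propensity scores).** In Example 1, let $\theta\in\{\pm1\}^p$, $\rho\in(0,1]$, and $L_\theta=\rho p^{-1/2}\sum_j\theta_j\xi(X_j)$. There is a propensity score $\pi_\theta\in[1/3,2/3]$ with
$$\varepsilon_r(\pi_\theta)\le C\rho^{2r},\qquad \|\pi_\theta-\tfrac12+\beta L_\theta\|_2\le C\rho^2,$$
where $\beta>0$ and $C$ depend only on $(r,q)$.

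For any $K$ and any $p\ge2K$, it follows that $\delta_K(\pi_\theta)\ge\beta\rho/\sqrt2-C\rho^2$. Letting $\rho\downarrow0$ shows that the exponent in Theorem 3 is sharp, however large $K$ is taken.

For Gaussian covariates, no exceptional coordinates remain and any correlation is allowed.

**Corollary 1 (Special case: Polynomial kernels).** Let $X$ be Gaussian, and let $H_X$ consist of polynomials of degree at most $r$. Then $\|\alpha_H-\alpha_0\|_2\ge C^{-1}\mathrm{var}\{\pi(X)\}^{r}$, where $C=C(r,B)$.

**Remark 1 (Double robustness).** Let $\gamma_0$ be the outcome regression. The doubly robust moment evaluated at $(\alpha,\gamma)$ has bias $\mathbb E\{(\alpha_0-\alpha)(\gamma-\gamma_0)\}$. If both arms of $\alpha$ lie in $V_r$, the largest bias over $\|\gamma-\gamma_0\|_2\le\zeta$ is $\zeta\|\alpha-\alpha_0\|_2\ge C^{-1}\zeta\,\delta_K(\pi)^{2r}$. Such weights protect against every error in the outcome model only if treatment depends on at most $K$ covariates.

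### 5.2 Generalization error and optimality

In high dimensions, Theorem 3 also constrains universal kernels, because the sample limits the order that KRRR can fit.

**Lemma 2 (Order of KRRR).** In Example 1, let $k_X$ be a Hamming kernel, and let $\lambda$ depend on the data in any way. If $r\ge0$ and $n\le\frac12\binom p{r+1}$, then $\mathbb E\|\tilde\alpha-\alpha_0\|_2^2\ge\varepsilon_r(\pi)^2/(2B)$.

**Corollary 2 (A floor at every propensity score).** Under the conditions of Lemma 2 with $r\ge1$,
$$\mathbb E\|\tilde\alpha-\alpha_0\|_2^2\ge C^{-1}\delta_K(\pi)^{4r},$$
where $K$ and $C$ depend only on $(r,q,B)$.

Thus, when $n$ is polynomial in $p$, KRRR can be consistent in mean square only if $\pi$ is asymptotically a function of a fixed number of covariates. One can then estimate $\alpha_0$ by selecting those covariates and stratifying on them. Define the minimax risk
$$\mathcal M(\varepsilon)=\inf_{\hat\alpha}\ \sup_{\pi:\ \varepsilon_r(\pi)\le\varepsilon}\mathbb E\|\hat\alpha-\alpha_0\|_2^2,$$
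where $\pi$ also satisfies Assumption 1.

**Theorem 4 (Minimax rate).** In Example 1, let $r\ge1$, $p\ge8$, $n\ge2$, and $\varepsilon\ge0$. For some $C=C(r,q,B)$,
$$C^{-1}\min\Big\{1,\ \frac{\log p}{n}+\min\Big(\varepsilon^{1/r},\frac pn\Big)\Big\}\ \le\ \mathcal M(\varepsilon)\ \le\ C\min\Big\{1,\ \frac{\log p}{n}+\varepsilon^{1/r}\Big\}.$$
The bounds match when $p\ge n$ or $p\ge n\varepsilon^{1/r}$, and in particular when $\varepsilon=0$. A stratification estimator attains the upper bound without knowledge of $\varepsilon$. By contrast, there is a $\pi$ with $\varepsilon_r(\pi)=0$ at which KRRR has risk at least $1/C$ whenever $n\le\frac12\binom pr$, for every Hamming kernel and every choice of $\lambda$.

**Remark 2 (Both arms matter).** The fast rate is not a consequence of overlap alone. If only $1/\pi$ is assumed to lie in $V_1$, the minimax risk is at least of order $n^{-1/2}$ when $p\ge\sqrt n$. See Appendix B.

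The last result returns to Singh's setting of a fixed kernel with exactly polynomial spectral decay.

**Corollary 3 (The regression rate need not be minimax).** For each $b>1$, there are a covariate distribution on a compact metric space and a bounded universal kernel such that $\eta_j\asymp j^{-b}$ for every $\pi$, and
$$\inf_{\hat\alpha}\ \sup_{\pi:\ \|\alpha_0\|_H\le\bar R}\mathbb E\|\hat\alpha-\alpha_0\|_2^2=O\{\log^2(n)/n\}\qquad\text{for every }\bar R.$$

For a universal kernel, $\alpha_H=\alpha_0$ whenever $\alpha_H$ exists. Balls of $H^c$ with $c\ge1$ are contained in balls of $H$. Hence the lower bound $n^{-bc/(bc+1)}$ does not extend to treatment effects at this kernel and covariate distribution.

## 6 Proof via tilted norms

In this section, norms and expectations are under $Q$, and $\|\cdot\|$ is the $L_2$ norm. The argument has three steps: (i) introduce a norm that inflates dependence on the covariates; (ii) bound the norm of a product from below when no covariate dominates one factor; (iii) choose the inflation by a convex program, so that all but boundedly many covariates are inflated as much as possible. The two lemmas are proved in Appendix C.

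Write the Hoeffding decomposition as $f=\sum_Sf_S$. The component $f_S$ depends only on $X_S$ and has mean zero in each of those coordinates. Say that $f$ has order at most $r$ if $f_S=0$ whenever $|S|>r$.

**Definition 2 (Tilted norm and disjoint product).** For weights $w_j>0$, let $w^S=\prod_{j\in S}w_j$ and
$$N(f)=\sum_Sw^S\|f_S\|^2,\qquad N_j(f)=\sum_{S\ni j}w^S\|f_S\|^2,\qquad f\star g=\sum_{S\cap T=\emptyset}f_S\,g_T .$$

Then $N^{1/2}$ is a norm, and $\sum_jN_j(f)\le rN(f)$ when $f$ has order at most $r$.

**Lemma 3 (Overlapping terms are small).** Let $f,g\in V_r$ and $\Gamma=(36A^4)^r$.

(i) $\|fg\|^2\le\Gamma\|f\|^2\|g\|^2$.

(ii) If every $w_j\ge w_-\ge1$, then $N(fg-f\star g)\le\Gamma w_-^{-1}N(f)N(g)$.

(iii) $\|fg-1\|\le\Gamma\|fg-1\|_1$.

**Lemma 4 (Disjoint terms do not cancel).** There are $\kappa_r,\tau_r\in(0,1)$, depending only on $r$, with the following property. For any product probability measure, any positive weights, and any $f,g\in L_2$ of order at most $r$,
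$$\max_jN_j(f)\le\tau_rN(f)\quad\Longrightarrow\quad N(f\star g)\ge\kappa_rN(f)N(g).$$

Fix $w_-=4\Gamma/\kappa_r$. By the two lemmas and the triangle inequality, if $f,g\in V_r$ and every $w_j\ge w_-$, then
$$\max_jN_j(f)\le\tau_rN(f)\quad\Longrightarrow\quad N(fg)\ge\tfrac14\kappa_rN(f)N(g). \tag{3}$$

**Proposition 1 (Factors of a nearly constant function).** There are $K$ and $C$, depending only on $(r,A)$, such that for all $f,g\in V_r$,
$$\min_{|J|\le K}\|f-\mathbb E(f\mid X_J)\|\le C\,\|f\|\,\|fg-1\|_1^{1/(2r)} .$$

*Proof.* The case $f=0$ is trivial. Otherwise, rescale $f$ and $g$ reciprocally so that $\|f\|=1$. By Lemma 3(iii), it suffices to bound the left side by $C\epsilon^{1/(2r)}$ for every positive $\epsilon\ge\|fg-1\|$. The left side is at most one, so we may assume that $\epsilon<\min\{w_-^{-r},1/(8\sqrt\Gamma)\}$. Set
$$w_+=\epsilon^{-1/r}>w_-,\qquad \tau=\frac{\tau_r^2}{64\,\Gamma^2\,r\,w_-^r}.$$

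**1. Choosing the weights.** Let $w$ minimize
$$\log N(f)-\tau\sum_j\log w_j\qquad\text{over }[w_-,w_+]^p.$$
The derivative with respect to $\log w_j$ is $N_j(f)/N(f)-\tau$. Define $J=\{j:w_j<w_+\}$ and $J_0=\{j:w_j=w_-\}$. The first order conditions give
$$N_j(f)\ge\tau N(f)\ \text{ for }j\in J,\qquad N_j(f)\le\tau N(f)\ \text{ for }j\notin J_0. \tag{4}$$
The first inequality implies $|J|\le K:=\lfloor r/\tau\rfloor$. Every set $S\not\subset J$ has $w^S\ge w_+$, so
$$\|f-\mathbb E(f\mid X_J)\|^2=\sum_{S\not\subset J}\|f_S\|^2\le\epsilon^{1/r}N(f). \tag{5}$$
It remains to bound $N(f)$ by a constant.

**2. Conditioning on the dominant covariates.** Let $Z=X_{J_0}$. Write $f^z$ and $g^z$ for the functions of the other covariates obtained by fixing $Z=z$. They belong to $V_r$, and those covariates keep their weights. By orthogonality,
$$\nu:=\mathbb E\,N(f^Z)=\sum_Sw^{S\setminus J_0}\|f_S\|^2\ge w_-^{-r}N(f).$$
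Similarly, (4) gives $\mathbb E\,N_j(f^Z)\le N_j(f)\le\tau w_-^r\nu$ for $j\notin J_0$. Also $\sum_{j\notin J_0}\mathbb E\,N_j(f^Z)\le r\nu$.

Expand $f^z$ in a product orthonormal basis. Each coefficient, as a function of $z$, belongs to $V_r$. Thus $N(f^z)$ and $N_j(f^z)$ are sums of squares of elements of $V_r$. By Lemma 3(i), each has second moment at most $\Gamma$ times its squared mean. The Paley–Zygmund inequality gives
$$\mathbb P\{N(f^Z)\ge\nu/2\}\ge\frac1{4\Gamma},$$
while Markov's inequality gives
$$\mathbb P\Big\{\max_{j\notin J_0}N_j(f^Z)>\frac{\tau_r\nu}2\Big\}\le\frac{4\Gamma\sum_{j\notin J_0}\{\mathbb E\,N_j(f^Z)\}^2}{\tau_r^2\nu^2}\le\frac{4\Gamma r\tau w_-^r}{\tau_r^2}=\frac1{16\Gamma}.$$
The events $\|f^Z\|^2>16\Gamma$ and $\|f^Zg^Z-1\|^2>16\Gamma\epsilon^2$ each have probability at most $1/(16\Gamma)$ as well. Since $3/16<1/4$, some $z$ satisfies
$$N(f^z)\ge\frac\nu2,\quad \max_jN_j(f^z)\le\tau_rN(f^z),\quad \|f^z\|\le4\sqrt\Gamma,\quad \|f^zg^z-1\|\le4\sqrt\Gamma\,\epsilon .$$

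**3. Collecting results.** The function $f^zg^z-1$ has order at most $2r$, and all weights are at most $w_+$. Therefore
$$N(f^zg^z)^{1/2}\le1+w_+^{r}\|f^zg^z-1\|\le5\sqrt\Gamma .$$
This is the step that determines the exponent. Next, $\|f^z\|\|g^z\|\ge|\mathbb E(f^zg^z)|\ge1/2$, so $N(g^z)\ge\|g^z\|^2\ge1/(64\Gamma)$. Applying (3) to $(f^z,g^z)$ yields
$$\frac{\kappa_r}4\cdot\frac\nu2\cdot\frac1{64\Gamma}\le25\Gamma .$$
Hence $N(f)\le w_-^r\nu\le C$, and (5) completes the proof. ∎

*Proof of Theorem 3.* We may assume that $\varepsilon=\varepsilon_r(\pi)\le1$. Let $f$ and $g$ be the projections of $u$ and $v$ onto $V_r$ in $L_2(Q)$. Their norms are at most $B$. By (1), (2), and Assumption 2(i), both $\|u-f\|$ and $\|v-g\|$ are at most $B\varepsilon$. Since $fg-1=(f-u)g+u(g-v)$, we have $\|fg-1\|_1\le2B^2\varepsilon$.

Proposition 1 gives a set $J$ with $|J|\le K$ and
$$\|u-\mathbb E(u\mid X_J)\|\le B\varepsilon+C\varepsilon^{1/(2r)}.$$
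The map $t\mapsto1/(1+t)$ is 1-Lipschitz on $[0,\infty)$. Hence $\pi=1/(1+u)$ is within the same distance of a function of $X_J$. Returning from $Q$ to $P_X$ costs a factor of $\sqrt B$. ∎

## 7 Discussion

The effective dimension measures how many directions KRRR must estimate. For treatment effects, it can greatly overstate the number of directions in which the truth can vary, because the odds of treatment and their reciprocal must lie in the same space.

Rigidity does not arise when the space is closed under reciprocals of functions bounded away from zero. Sobolev RKHSs on a cube of fixed dimension have this property, as do saturated models. It also does not arise for estimands that weight only one arm. For the average treatment effect, one can avoid it by modeling a single arm and recovering the other from (1).

Three questions remain open. I have not extended Theorem 3 to infinite dimensional dictionaries, where trees must replace functions of $K$ covariates. Theorem 4 leaves a gap when $p\ll n\varepsilon^{1/r}$. Finally, the proof gives a large $K$, whereas binary trees show only that $K\ge2^r-1$ is necessary.

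## A Deferred proofs from Section 4

*Proof of Theorem 1.* After rescaling and translating, $k_X(x,x')=e^{-|x-x'|^2/2}$ and the cube is centered at zero. Shrink the cube so that it lies in the unit ball. Constants in this proof may depend on the distribution, $p$, and $c$.

The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, indexed by multi-indices $\beta$, form an orthonormal basis of $H_X$ (Steinwart et al., 2006). By Cauchy–Schwarz, each $h\in H_X$ extends to an entire function on $\mathbb C^p$ with $|h(z)|\le\|h\|_{H_X}e^{|z|^2}$.

**1. An interpolation inequality.** For $h\in H_X$, integers $m\ge1$, and $t\ge1$, I claim that
$$\sup_{|z|\le t}|h(z)|\le e^{t^2}(Ct)^m\big(\|h\|_2+m^{-m/2}\|h\|_{H_X}\big). \tag{6}$$
If $\sqrt m<2t$, this follows from the growth bound. Otherwise, let $G$ be the Taylor polynomial of $h$ of degree $m-1$. Cauchy's estimate at radius $\sqrt m$, on complex lines through zero, gives
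$$|h(z)-G(z)|\le2e^m(|z|/\sqrt m)^m\|h\|_{H_X}\qquad\text{for }|z|\le\sqrt m/2.$$
Hence the $L_2$ norm of $G$ on the cube is at most $C\|h\|_2+C^mm^{-m/2}\|h\|_{H_X}$. Expanding in Legendre polynomials bounds $\sup_{|z|\le t}|G(z)|$ by $(Ct)^m$ times that norm. Adding the remainder proves (6).

**2. Part (ii).** All eigenvalues are at most one. Write $\alpha_0=\sum_{m\ge1}h_m$, where $h_m\in H$ collects the terms with eigenvalues in $((m+1)^{-(m+1)},m^{-m}]$. The source condition gives
$$\|h_m\|_2\le Cm^{-cm/2},\qquad \|h_m\|_H\le C^mm^{(1-c)m/2}.$$
By (2) and (6), for each arm $d$,
$$\sum_m\sup_{|z|\le t}|h_m(d,z)|\le e^{t^2}\sum_m(Ct)^mm^{-cm/2}\le\exp(Ct^{2/c}).$$
So $u$ and $v$ agree almost surely with entire functions of this growth that are real on $\mathbb R^p$. Their product is one on the cube, hence on $\mathbb C^p$. In particular they have no zeros, and they are positive on $\mathbb R^p$.

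The function $\log|v|=-\log|u|$ is harmonic on $\mathbb C^p$, with absolute value at most $C(1+|z|)^{2/c}$. By Liouville's theorem, it is a polynomial of degree at most $2/c$ in the real coordinates. Restricting to $\mathbb R^p$ proves (ii).

**3. Part (i).** Suppose that $\alpha_0$ agrees almost surely with an element of $H$. The same continuation argument shows that its treated arm $1+u$ exceeds one on all of $\mathbb R^p$. This is impossible, since every element of $H_X$ vanishes at infinity. Moreover, $H$ is dense in $L_2$ (Steinwart and Christmann, 2008, Theorem 4.63), so a best approximation would have to equal $\alpha_0$.

**4. Part (iii).** Let $s$ be the larger of two and the degree, so that $s<2/c$. Each function $e^{|x|^2/2}\alpha_0(d,x)$ has an entire extension bounded by $\exp\{C(1+|z|)^s\}$. By Cauchy's estimate, its Taylor coefficients of degree $m\ge1$ are at most $C^mm^{-m/s}$.

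Let $h_m(d,x)$ be $e^{-|x|^2/2}$ times the homogeneous part of degree $m$. Since $X$ is bounded, $\|h_m\|_2\le C^mm^{-m/s}$. The explicit basis gives $\|h_m\|_H\le C^mm^{m/2-m/s}$. By Hölder's inequality,
$$\|h_m\|_{H^c}\le\|h_m\|_2^{1-c}\|h_m\|_H^c\le C^mm^{m(c/2-1/s)},$$
which is summable. Hence $\alpha_0=\sum_{m\ge0}h_m\in H^c$. ∎

*Proof of Theorem 2.* Let $Q$ be the product measure, and use the notation of Section 6.

**1. Both odds have order at most $r$.** The functions $u$ and $v$ are almost sure limits of sums of functions of at most $r$ covariates. Let $X$ and $X'$ be independent draws from $Q$. For $|S|>r$, the mixed difference
$$\sum_{T\subset S}(-1)^{|S\setminus T|}h(X_T,X'_{-T})$$
vanishes for every such sum $h$. It therefore vanishes almost surely for $h=u$ and $h=v$. Its conditional mean given $X$ is $h_S$, which proves the claim.

**2. A small set meets every top component.** Let $m\ge1$ and $m'$ be the exact orders of $u$ and $v$. Set $f=\sum_{|S|=m}u_S$ and $g=\sum_{|T|=m'}v_T$, both of which are nonzero. All components are bounded. The part of $uv=1$ of order $m+m'$ is $f\star g$, so $f\star g=0$.

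Suppose that $S_1,\dots,S_\ell$ are disjoint sets with $f_{S_i}\ne0$. By the inequality of arithmetic and geometric means,
$$\log N(f)-\frac1\ell\sum_{j\in\cup_iS_i}\log w_j\ \ge\ \frac1\ell\sum_i\log\|f_{S_i}\|^2 .$$
The left side is thus a smooth function of $\log w\in\mathbb R^p$ that is bounded below. It has points with arbitrarily small gradient, at which $\max_jN_j(f)/N(f)$ is arbitrarily close to $1/\ell$. If $\ell>1/\tau_r$, Lemma 4 contradicts $f\star g=0$.

The union $J$ of a maximal disjoint family therefore has at most $r/\tau_r$ elements. By maximality, it meets every $S$ with $f_S\ne0$.

**3. Recursion.** Read $X_J$. For almost every value, the restrictions of $u$ and $v$ are bounded and reciprocal, with orders at most $m-1$ and $r$. After at most $r$ rounds, $u$ is constant. So $\Delta(r)=\lfloor r^2/\tau_r\rfloor$ suffices. Each choice depends only on which of finitely many components are nonzero, and is measurable by Fubini's theorem.

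**4. Converse.** Partition the covariate space by the sequence of indices that the tree reads. The indicator of each part, multiplied by any function of $\pi$, depends on at most $r$ covariates. ∎

## B Deferred proofs from Section 5

*Proof of Lemma 1.* The roots of $1+(-1)^rt^{2r}$ avoid the imaginary axis and are symmetric under negation and conjugation. Let $\psi(t)=\prod_\zeta(1-t/\zeta)$, where $\zeta$ ranges over the $r$ roots with negative real part. This is the polynomial of Butterworth (1930). It is real, with
$$\psi(0)=1,\qquad\psi'(0)>0,\qquad\psi(t)\psi(-t)=1+(-1)^rt^{2r}.$$

Choose $t_0>0$ such that $\psi\in[1/2,2]$ on $[-t_0,t_0]$. Let $u$ be $\psi$ evaluated at $L_\theta$ clipped to this interval, and let $\pi_\theta=1/(1+u)$. With $\beta=\psi'(0)/4$,
$$|u-\psi(L_\theta)|+|u^{-1}-\psi(-L_\theta)|\le C|L_\theta|^{2r},\qquad|\pi_\theta-\tfrac12+\beta L_\theta|\le CL_\theta^2 .$$
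When $|L_\theta|\le t_0$, these follow from the product identity and Taylor's theorem. Otherwise the left sides are $O(|L_\theta|^r)$ and $O(|L_\theta|)$, which suffices. Finally, $\psi(\pm L_\theta)\in V_r$, and the moments of $L_\theta/\rho$ are bounded uniformly in $p$ by Hoeffding's inequality. ∎

*Proof of Corollary 1.* After an affine change of variables, $X$ is standard Gaussian. Let $K=K(r,3^r)$, and write $X_j=(2K)^{-1/2}\sum_{i\le2K}Z_{ji}$ with independent standard Gaussian $Z_{ji}$. Apply Theorem 3 with covariates $(Z_{ji})$ and polynomial dictionaries of degree $r$. Gaussian hypercontractivity, stated in Appendix C, gives $A=3^r$. We obtain $\delta_K\le C\|\alpha_H-\alpha_0\|_2^{1/(2r)}$.

Any $K$ of the $Z_{ji}$ explain at most half the variance of each $X_j$. By Hermite expansion, they explain at most half the variance of any function of $X$. Hence $\delta_K^2\ge\mathrm{var}\{\pi(X)\}/2$. ∎

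*Proof of Lemma 2 and Corollary 2.* By the representer theorem, both arms of $\tilde\alpha$ lie in the span of the $n$ functions $k_X(X^{(i)},\cdot)$, where $X^{(i)}$ are the observed covariate vectors. Let $\Pi$ be the $L_2(P_X)$ projection onto this span.

The matrix $\mathbb E\Pi$ is invariant under the isometries of Hamming space, so its entries depend only on Hamming distance. They are therefore given by a symmetric multilinear polynomial in the quantities $q1_{x_j=x_j'}-1$. The product of these quantities over $j\in S$ is the kernel of the projection $h\mapsto h_S$. Hence $\mathbb E\Pi$ multiplies each component of order $s$ by a scalar $a_s\in[0,1]$.

Taking traces gives $\sum_sa_s\binom ps(q-1)^s\le n$. For $r<s\le p$,
$$\binom ps(q-1)^s\ge\binom ps\binom s{r+1}\ge\binom p{r+1}\ge2n,$$
so $a_s\le1/2$. Thus $\mathbb E\|h-\Pi h\|_2^2\ge\frac12\sum_{|S|>r}\|h_S\|_2^2$ for every $h$. Applying this to both arms and using (2) proves the lemma. The corollary then follows from Theorem 3. ∎

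The remaining proofs use two standard results. First, least squares regression of $D$ over a finite class $\mathcal F$ of $[0,1]$-valued functions satisfies
$$\mathbb E\|\hat\pi-\pi\|_2^2\le2\min_{f\in\mathcal F}\|f-\pi\|_2^2+C(1+\log|\mathcal F|)/n \tag{7}$$
(Györfi et al., 2002, Theorem 7.1). Second, suppose that $M+1\ge3$ hypotheses are pairwise $s$ apart, and that the Kullback–Leibler divergences between their sample laws are at most $\log(M)/10$. Then the minimax squared risk is at least $s^2/C$ (Tsybakov, 2009, Theorem 2.5).

Under Assumption 1, estimating $\pi$ and estimating $\alpha_0$ are equivalent up to constants depending on $B$. To pass from one to the other, clip the estimate to the permitted range and use (1) and (2).

*Proof of Theorem 4.*

**1. Upper bound.** Split the sample in half. On the first half, for each $J$ with $|J|\le K$, compute the treated fraction in each cell of $X_J$, using $1/2$ for empty cells. A cell with $m$ observations has conditional mean square error at most $1/\{2(m+1)\}$. Hence this estimates $\mathbb E(\pi\mid X_J)$ with risk at most $Cq^K/n$.

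Select among these at most $(p+1)^K$ candidates by least squares on the second half. By (7), the risk is at most $C\{\delta_K(\pi)^2+\log(p)/n\}$, and it is also at most one. Now apply Theorem 3.

**2. Lower bound.** For scores in $[1/3,2/3]$, the divergence between sample laws is at most $\frac92n\|\pi-\pi'\|_2^2$.

The $p$ scores $\frac12+\rho\,\xi(X_j)$ have $\varepsilon_r=0$ and are pairwise $\sqrt2\rho$ apart. Taking $\rho^2$ to be a small multiple of $\min\{1,\log(p)/n\}$ gives a lower bound of that order.

Next, the Varshamov–Gilbert lemma gives more than $2^{p/8}$ sign vectors that differ pairwise in at least $p/8$ places. By Lemma 1, the corresponding $\pi_\theta$ have pairwise distances between $\beta\rho/\sqrt2-C\rho^2$ and $C\rho$. Take $\rho^2$ to be a small multiple of $\min\{1,\varepsilon^{1/r},p/n\}$. Then $\varepsilon_r(\pi_\theta)\le\varepsilon$, the divergence condition holds, and the risk is at least $\rho^2/C$. Averaging the two bounds gives the claim.

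**3. KRRR.** Let $1/\pi=2+\frac12\prod_{j\le r}\{\xi(X_j)/\|\xi\|_\infty\}$. This score depends on $r$ covariates, so $\varepsilon_r(\pi)=0$. The component of order $r$ gives $\varepsilon_{r-1}(\pi)\ge1/C$. Apply Lemma 2 with $r-1$ in place of $r$. ∎

*Proof of Remark 2.* Let $m=\lfloor\sqrt n\rfloor\ge8$. Take $1/\pi=2+(a/m)\sum_{j\le m}\theta_j\xi(X_j)$, with $a$ a small constant and $\theta$ in a Varshamov–Gilbert set. The squared distances are of order $a^2/m$, and the divergences are $O(a^2m)$. The same lower bound argument applies. ∎

*Proof of Corollary 3.* Let $X$ be uniform on $\{\pm1\}^{\mathbb N}$, and write $x^S=\prod_{j\in S}x_j$ for finite $S$. Define $k_X(x,x')=\sum_S\omega_S\,x^Sx'^S$, where
$$\omega_\emptyset=1,\qquad\omega_{\{j\}}=j^{-b},\qquad\omega_S=\exp(-2^{\max S})\ \text{ for }|S|\ge2 .$$
The coefficients are positive and summable, so the kernel is bounded and universal. Only $O\{\log(1/t)\}$ interaction coefficients exceed a small $t$. By (2) and the min-max principle, $\eta_j\asymp j^{-b}$.

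Let $n$ be large, and let $M$ be the least integer with $2^M\ge\log n$. Let $f$ and $g$ be the projections of $u$ and $v$ onto the span of
$$\{x^S:S\subset\{1,\dots,M\}\}\cup\{x_j:j\le n^2\}.$$
Every omitted $\omega_S$ is at most $n^{-2}$, so both projection errors are at most $\bar R/n$. Hence $\|fg-1\|_1\le2B\bar R/n$. By Markov's inequality, some value $z$ of the first $M$ covariates has $\|f^z\|_2\le C$ and $\|f^zg^z-1\|_1\le C/n$.

Both restrictions are affine, with slopes that do not depend on $z$. By Proposition 1 with $r=1$, after removing $K$ of the slopes of $f^z$, the rest have sum of squares at most $C/n$. So $u$ is within $Cn^{-1/2}$ of one of $n^{O(1)}$ known subspaces, each of dimension at most $2^M+K=O(\log n)$.

Take an $n^{-1/2}$-net of the ball of radius $B$ in each subspace, and map each element $h$ to $1/\{1+\max(h,0)\}$. The resulting class has $\log|\mathcal F|=O(\log^2n)$ and approximates $\pi$ within $Cn^{-1/2}$. Apply (7). ∎

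## C Deferred proofs from Section 6

*Proof of Lemma 3.* The component $f_S$ lies in the tensor product of the spaces $U_j$ with $j\in S$. Applying Assumption 2(ii) one coordinate at a time, together with Minkowski's integral inequality, gives $\|f_S\|_4\le A^{|S|}\|f_S\|$. Hence $\|f_Sg_T\|\le A^{2r}\|f_S\|\|g_T\|$.

Suppose that all weights are at least one. Let $h=\sum f_Sg_T$, where the sum is over any family of pairs with $w^{S\cap T}\ge\omega$. I claim that
$$N(h)\le\Gamma\omega^{-1}N(f)N(g). \tag{8}$$

Define $a_S^2=w^S\|f_S\|^2$ and $\bar a_S^2=\sum_{S'\supset S}a_{S'}^2$. Define $b_T$ and $\bar b_T$ likewise from $g$. The component $(f_Sg_T)_R$ vanishes unless $S\triangle T\subset R\subset S\cup T$. In that case $w^R\le w^Sw^T/\omega$. Moreover, $S=S_1\cup I$ and $T=T_1\cup I$, where $S_1\cup T_1=R$ and $I\cap R=\emptyset$. By Cauchy–Schwarz in $I$,
$$(w^R)^{1/2}\|h_R\|\le\frac{A^{2r}}{\sqrt\omega}\sum_{S_1\cup T_1=R}\ \sum_{I\cap R=\emptyset}a_{S_1\cup I}\,b_{T_1\cup I}\le\frac{A^{2r}}{\sqrt\omega}\sum_{S_1\cup T_1=R}\bar a_{S_1}\bar b_{T_1}.$$
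Only $|R|\le2r$ matters, so the last sum has at most $9^r$ terms. Square, sum over $R$, and use $\sum_S\bar a_S^2\le2^rN(f)$ and $\sum_T\bar b_T^2\le2^rN(g)$. This proves (8).

For (i), take unit weights and all pairs. For (ii), take the pairs that intersect and $\omega=w_-$.

For (iii), note that $h=fg-1$ lies in the space of order $2r$ built from the dictionaries $U_j^{(2)}$. The proof of (i) applies to that space and gives $\|h\|_4^4\le\Gamma^2\|h\|^4$. Combine this with Hölder's inequality $\|h\|^2\le\|h\|_1^{2/3}\|h\|_4^{4/3}$. ∎

*Proof of Lemma 4.* I use two facts about a nonzero real polynomial $P$ of degree at most $s$ in independent standard Gaussians. Hypercontractivity gives $\|P\|_4\le3^{s/2}\|P\|_2$ (O'Donnell, 2014, Chapters 9 and 11). It extends to complex coefficients by taking real and imaginary parts. The inequality of Carbery and Wright (2001) gives $\mathbb P(|P|\le t\|P\|_2)\le Cs\,t^{1/s}$, with $C$ universal.

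Replacing each $f_S$ by $(w^S)^{1/2}f_S$ commutes with $\star$, so we may take unit weights. It suffices to prove
$$\|f\star g\|^2\ge2\kappa_r\|f\|^2\|g\|^2-9^rr\,\max_jN_j(f)\,\|g\|^2, \tag{9}$$
and then set $\tau_r=\kappa_r/(9^rr)$. Both sides of (9) are continuous in $L_2$. We may therefore assume that $f$ and $g$ are nonzero and have finite expansions in products of orthonormal, mean zero functions $e_{ji}(X_j)$.

Replace the $e_{ji}(X_j)$ by independent standard complex Gaussians $Z_{ji}$, obtaining polynomials $F$ and $G$. Call $(Z_{ji})_i$ the $j$th block. Distinct monomials in these variables are orthogonal. Those with at most one factor per block have norm one. Hence $\mathbb E|F|^2=\|f\|^2$ and $\mathbb E|G|^2=\|g\|^2$.

Let $F^{(j)}$ and $G^{(j)}$ collect the monomials that involve block $j$. The part of $FG$ with at most one factor per block corresponds to $f\star g$. The part with two factors from block $j$ is $F^{(j)}G^{(j)}$. By orthogonality, Cauchy–Schwarz, and hypercontractivity,
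$$\mathbb E|FG|^2\le\|f\star g\|^2+\sum_j\mathbb E|F^{(j)}G^{(j)}|^2\le\|f\star g\|^2+9^r\sum_jN_j(f)N_j(g).$$
The last sum is at most $r\max_jN_j(f)\|g\|^2$.

Finally, apply Carbery–Wright to $|F|^2$ and $|G|^2$. There is $t_r\in(0,1)$ such that each of the events $|F|^2\le t_r\|f\|^2$ and $|G|^2\le t_r\|g\|^2$ has probability at most $1/3$. So $\mathbb E|FG|^2\ge t_r^2\|f\|^2\|g\|^2/3$, which proves (9) with $\kappa_r=t_r^2/6$. ∎

## References

Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2022). The merged-staircase property. *Conference on Learning Theory*.

Beauzamy, B., Bombieri, E., Enflo, P., and Montgomery, H. (1990). Products of polynomials in many variables. *Journal of Number Theory*, 36.

Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science*, 288.

Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 7.

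Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika*, 110. arXiv:2104.06581.

Chen, J. (2024). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119.

Chernozhukov, V., Newey, W. K., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica*, 90.

Diakonikolas, I., Servedio, R., Tan, L.-Y., and Wan, A. (2010). A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. *Conference on Computational Complexity*.

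Dinur, I., Filmus, Y., and Harsha, P. (2017). Low degree almost Boolean functions are sparse juntas. arXiv:1711.09428.

Dinur, I., Friedgut, E., Kindler, G., and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel Journal of Mathematics*, 160.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials. *Electronic Journal of Combinatorics*, 15.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.

Kamath, P., Montasser, O., and Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *Conference on Learning Theory*.

Kindler, G. and Safra, S. (2002). Noise-resistant Boolean functions are juntas. Manuscript.

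Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pouzet, M. (2008). When is the orbit algebra of a group an integral domain? Proof of a conjecture of P. J. Cameron. *RAIRO Theoretical Informatics and Applications*, 42. arXiv:0704.1548.

Singh, R. (2021). Kernel ridge Riesz representers: Generalization, mis-specification, and the counterfactual effective dimension. arXiv:2102.11076, draft of June 2024.

Smale, S. and Zhou, D.-X. (2003). Estimating the approximation error in learning theory. *Analysis and Applications*, 1.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52.

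Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
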